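# On the robustness of co-NP refutations of a matrix being a P-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** There are three standard witnesses that an $n\times n$ matrix is not a P-matrix: a non-positive principal minor, a sign-reversing vector, and a non-degenerate violation of the unique sink property. Gordon and Shu converted between them in polynomial time. We ask whether they remain equivalent when the matrix is known only approximately, and measure a witness by its *margin*, the size of the perturbations it is guaranteed to survive. We show that the best margins of the three types agree up to factors polynomial in $n$. For entrywise errors, passing from minors to vectors loses nothing, while passing back loses a factor $\Theta(\log n)$ in the worst case. For errors in the maximum row-sum norm, the lossless conversion from minors to vectors also exists, but computing it is PPAD-complete, even if only a fixed fraction greater than $11/12$ of the margin must be kept. Finally, a matrix of bounded row-sum norm can be at constant distance from all P-matrices while every witness has exponentially small margin.

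---

A real square matrix is called a P-matrix when each of its principal minors is positive. Recognizing these matrices is co-NP-complete [2]. Three kinds of evidence are commonly used to show that $M$ is not one of them:

1. A principal submatrix whose determinant is not positive.
2. A vector $x\neq0$ with $x_i(Mx)_i\le 0$ for all $i$ [6, 7].
3. Two vertices of the hypercube at which the orientation defined by a linear complementarity problem for $M$ violates the unique sink property [17, 18].

Answering a question from [5], Gordon and Shu [9] gave polynomial time algorithms that turn any of these witnesses into any other.

Their algorithms treat $M$ as exact. If $M$ has been measured or rounded, we would like one witness that refutes every matrix consistent with the data. Call the radius of the largest ball around $M$ on which a witness stays valid its *margin*. The conversions of [9] can destroy the margin in both directions. For
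$$M=\begin{pmatrix}-1&0\\ \varepsilon&1\end{pmatrix}$$
with $\varepsilon$ small, they replace a robustly negative determinant by the eigenvector $(1,-\varepsilon/2)$, whose margin is at most $\varepsilon/2$. For the $2\times 2$ matrix with all entries $-1$, they replace the robust vector $(1,1)$ by a minor equal to zero. Both matrices have better witnesses, which leads to our question:

> *If a matrix has a robust refutation of one type, must it have robust refutations of the other types, and can we convert between them without losing the margin?*

We consider errors bounded entrywise and errors bounded in the maximum row-sum norm. Write $\rho_1,\rho_2,\rho_3$ for the best margins of the three types. For entrywise errors and $n\ge2$, we will prove
$$\rho_1\le\rho_2\le 4\log_2(4n)\,\rho_1,\qquad \rho_3\le\rho_2\le 4n\,\rho_3,$$
and show that the logarithm is necessary. For row-sum errors the two upper bounds on $\rho_2$ grow by a factor of $n$, and $\rho_2/\rho_1$ can be as large as $n$. None of these factors depends on the entries of $M$.

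The computational picture differs from the exact one. For row-sum errors, every negative minor is matched by a sign-reversing vector of at least the same margin, but finding such a vector is PPAD-complete. So unless all of PPAD can be solved in polynomial time, no polynomial time algorithm for the conversion in [9, Theorem 1] preserves this margin. Our hardness result rules out only a small constant loss, and only for row-sum errors. We leave open whether minors and vectors can be interconverted in polynomial time with polynomial loss.

Earlier quantitative work mostly starts from a matrix that *is* a P-matrix. Mathias and Pang [13] measure how far it is from reversing the signs of a vector, and Rohn and Rex [14] characterize intervals consisting of P-matrices. Hladík [10] expresses the radius within which the property persists through the distances of the principal submatrices to singularity. Closest to our question is Rump's sign-real spectral radius [15, 16], which ties minors to sign-reversing vectors along a one-parameter deformation of $M$. These results do not ask for a single witness that is valid on a whole ball. The difference matters: we will see that $\rho_1,\rho_2,\rho_3$ can all be exponentially smaller than the distance from $M$ to the P-matrices.

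Section 1 defines margins and collects the results we quote. Section 2 compares minors with sign-reversing vectors, Section 3 treats violations of the unique sink property, and Section 4 separates margins from distance.

## 1 Preliminaries

### 1.1 Definitions and notation

For $\alpha\subseteq[n]$, we write $M_\alpha$ for the principal submatrix on $\alpha$, with $\det M_\varnothing=1$. Vectors in $\mathbb R^\alpha$ are padded with zeros when needed. The all-ones vector is $\mathbf 1$, and $\alpha\oplus\beta$ is the symmetric difference. Inequalities and absolute values of vectors are taken coordinatewise.

**Definition 1 (Complementary matrices).** As in [9], $\mathcal C(\alpha,M)$ is the matrix whose $j$th column is $-Me_j$ for $j\in\alpha$ and $e_j$ for $j\notin\alpha$.

**Definition 2 (Error norms).** Let $\|E\|_{p\to q}=\max_{v\ne0}\|Ev\|_q/\|v\|_p$. We measure an error $E$ by $\|E\|_{p\to\infty}$ with $p\in\{1,\infty\}$. For $p=1$ this is the *entrywise* norm $\max_{ij}|E_{ij}|$. For $p=\infty$ it is the *row-sum* norm $\max_i\sum_j|E_{ij}|$.

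### 1.2 The three witnesses and their margins

We use the following witnesses for $M\in\mathbb R^{n\times n}$.

- **(PV1)** A set $\alpha$ with $\det M_\alpha\le0$.
- **(PV2)** A *sign-reversing* vector, that is, $x\ne0$ with $x_i(Mx)_i\le0$ for all $i$.
- **(PV3)** A vector $q$ and sets $\alpha\ne\beta$ such that $\mathcal C(\alpha,M)$ and $\mathcal C(\beta,M)$ are invertible and
$$\big(\mathcal C(\alpha,M)^{-1}q\big)_i\,\big(\mathcal C(\beta,M)^{-1}q\big)_i>0\qquad\text{for all } i\in\alpha\oplus\beta .$$

Condition (PV3) says that the outmaps of $\alpha$ and $\beta$ agree on $\alpha\oplus\beta$. We require the relevant entries to be non-zero, since without some such condition $q=0$ would refute every matrix. In [9] a singular $\mathcal C(\alpha,M)$ also counts as a witness of this type. We omit it because arbitrarily small perturbations destroy it.

**Definition 3 (Margin).** The *margin* of a witness for $M$ is the supremum of all $t\geq 0$ such that it is a witness for $M+E$ whenever $\|E\|_{p\to\infty}\le t$. We let $\rho_k(M)$ be the supremum of the margins of witnesses of type (PV$k$), or $0$ if there are none.

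The second part of the next lemma is the classical formula for the distance to singularity [11].

**Lemma 1.** *A sign-reversing vector $x$ has margin*
$$\min_{i\in\operatorname{supp}x}|(Mx)_i|\,/\,\|x\|_p .$$
*A set $\alpha$ has margin $1/\|M_\alpha^{-1}\|_{\infty\to p}$ if $\det M_\alpha<0$, and margin $0$ if $\det M_\alpha=0$.*

*Proof.* Fix $x\ne0$. As $E$ ranges over the ball of radius $t$, the vector $Ex$ ranges over all $e$ with $\|e\|_\infty\le t\|x\|_p$. Indeed, we can take $E=e\varphi^T/\|x\|_p$, where $\varphi$ has dual norm $1$ and $\varphi^Tx=\|x\|_p$. This gives the first formula.

It also shows that the smallest error making $M_\alpha$ singular has norm $\min_{v\neq 0}\|M_\alpha v\|_\infty/\|v\|_p$. The determinant keeps its sign on smaller balls, and every singular matrix is a limit of matrices with positive determinant. ∎

**Observation 1.** Since $\|E\|_{1\to\infty}\le\|E\|_{\infty\to\infty}\le n\|E\|_{1\to\infty}$, a witness with entrywise margin $\mu$ has row-sum margin between $\mu$ and $n\mu$.

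**Observation 2.** Let $D$ be diagonal with diagonal entries $\pm1$. Conjugation by $D$ preserves principal minors and both error norms, and $\mathcal C(\alpha,DMD)=D\,\mathcal C(\alpha,M)D$. Hence replacing $M,x,q$ by $DMD,Dx,Dq$ preserves witnesses and margins. As in [9], we may therefore assume that a given sign-reversing vector is non-negative.

### 1.3 Results we will use

An instance of *Pure-Circuit* consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to two rules.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Fact A** ([3, Theorem 2.1]). *Pure-Circuit is PPAD-complete.*

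**Fact B** ([8, Section 8]). *Let a directed graph with in-degrees and out-degrees at most one be given by predecessor and successor circuits. Given two sources, the problem of finding a sink or a third source is in PPAD.*

**Fact C** ([15]). *Let $C$ be a real square matrix and let $i_1,\dots,i_k$ be distinct indices. There are $y\ne0$ and $\lambda\geq 0$ with $|Cy|=\lambda|y|$ and*
$$\lambda\ge\frac{|C_{i_1i_2}C_{i_2i_3}\cdots C_{i_ki_1}|^{1/k}}{3+2\sqrt2}.$$

We also use Kakutani's fixed point theorem and the degree of a proper continuous map $\mathbb R^k\to\mathbb R^k$. The degree is zero if the map is not surjective. If a point has finitely many preimages, and the map is affine and invertible near each of them, then the degree is the sum of the signs of the Jacobian determinants there.

## 2 Negative minors and sign-reversing vectors

### 2.1 Negative minors to sign-reversing vectors

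An eigenvector can have a poor margin because some of its non-zero coordinates are small. We look instead for a vector $x$ such that $|Mx|$ is constant on the support of $x$. We find it by complementary pivoting, following Lemke [12], with the paths oriented as by Eaves and Scarf [4].

**Lemma 2.** *Let $B\in\mathbb R^{k\times k}$ satisfy $\det(-B)<0$. There is a non-zero $z\in[-1,1]^k$ such that $z_i=\operatorname{sgn}(Bz)_i$ whenever $(Bz)_i\ne0$. For rational $B$, finding a rational such $z$ is in PPAD.*

*Proof.* Let $c(u)$ be the vector obtained by clipping each coordinate of $u$ to $[-1,1]$, and define
$$H(u,\theta)=u-c(u)-Bc(u)-\theta\mathbf 1\qquad\text{on }\mathbb R^k\times[0,\infty).$$
The hyperplanes $u_j=\pm1$ cut the domain into $3^k$ closed cells, none of which contains a line. Consider a cell, and let $F$ be the set of coordinates that it confines to $[-1,1]$. On this cell $H$ is affine with Jacobian $K=[\,J\mid-\mathbf 1\,]$, where the $j$th column of $J$ is $-Be_j$ for $j\in F$ and $e_j$ otherwise. Thus $\det J=\det(-B_F)$. We call the cell with $F=[k]$ *central*.

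Put $d=(\varepsilon,\varepsilon^2,\dots,\varepsilon^k)$ and $\Gamma=H^{-1}(d)$. A hyperplane contains $d$ for at most $k$ values of $\varepsilon$. So for all sufficiently small $\varepsilon>0$, the set $\Gamma$ avoids every cell and every face on which $H$ has rank less than $k$. It therefore consists of segments and rays, at most one per cell, which meet the boundaries of the cells transversally in the relative interiors of facets.

Direct the piece in each cell along the vector $\tau\in\ker K$ given by $\tau_j=(-1)^{k+j}\det K^{(j)}$, where $K^{(j)}$ is $K$ without its $j$th column. The Jacobians of two cells adjacent across $u_j=\pm1$ differ only in column $j$, so they give the same $\tau_j$. Hence, wherever $\Gamma$ crosses such a facet, one piece arrives and the other leaves. It follows that $\Gamma$ is a finite union of directed paths and cycles, and each end of a path is at $\theta=0$ or at infinity. The $\theta$-component of $\tau$ is $\tau_{k+1}=-\det J$.

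We can identify two sources.

- On $\Gamma$ we have $u-c(u)=Bc(u)+\theta\mathbf 1+d$. So $u$ is bounded when $\theta$ is bounded, and for large $\theta$ the only solution is $u=\mathbf 1+B\mathbf 1+\theta\mathbf 1+d$. There is thus exactly one ray. On it $J=I$, so it is directed inward from infinity.
- The only point of $\Gamma$ in the central cell with $\theta=0$ is $(-B^{-1}d,0)$. There $\tau_{k+1}=-\det(-B)>0$, so this point is also a source.

Hence there is a further endpoint, and every further endpoint lies in the facet $\theta=0$ of a non-central cell. On the affine hull of this facet, the affine formula for $H$ is invertible. As $\varepsilon$ decreases, the preimage of $d$ moves continuously and cannot reach the boundary of the facet while $\varepsilon>0$. At $\varepsilon=0$ we obtain a point $(u,0)$ of the facet with $H(u,0)=0$.

Take $z=c(u)$. Then $Bz=u-c(u)$, which gives the sign condition. Some $|z_i|$ equals $1$ because the cell is not central.

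For the last claim, take as vertices the facets met by $\Gamma$, together with one vertex at infinity. Treating $\varepsilon$ as an infinitesimal, we can recognize vertices and compute predecessors and successors in polynomial time, by solving linear systems and making lexicographic ratio tests. Fact B then applies. ∎

**Theorem 1.** *In either error norm, if $\alpha$ is a witness of type (PV1), then some sign-reversing vector supported in $\alpha$ has margin at least that of $\alpha$. In particular, $\rho_1\le\rho_2$.*

*Proof.* If $\det M_\alpha=0$, take a non-zero vector in the kernel of $M_\alpha$. Otherwise apply Lemma 2 to $B=-M_\alpha^{-1}$, and put $x=Bz\ne0$. Then $M_\alpha x=-z$, so $(Mx)_i=-\operatorname{sgn}x_i$ on the support of $x$. By Lemma 1, the margin of $x$ is $1/\|x\|_p\ge1/\|B\|_{\infty\to p}$, and the right side is the margin of $\alpha$. ∎

### 2.2 Keeping the margin is PPAD-complete

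For row-sum errors, both formulas in Lemma 1 can be evaluated in polynomial time. Theorem 1 therefore defines a total search problem.

**Theorem 2.** *Fix a rational $\gamma$ with $11/12<\gamma\le1$, and use row-sum errors. The following problem is PPAD-complete: given a rational $M$ and a set $\alpha$ with $\det M_\alpha<0$, find a rational sign-reversing vector whose margin is at least $\gamma$ times that of $\alpha$. It remains hard when $\alpha=[n]$, $\|M\|_{\infty\to\infty}\le2$ and $\|M^{-1}\|_{\infty\to\infty}=3$.*

A sign-reversing vector has no constraints outside its support, so it can ignore any part of a simulated circuit by vanishing there. To prevent this, we attach all the gates to one cycle of auxiliary coordinates, and show that a vector with a large margin must use the entire cycle.

*Proof.* Membership follows from Lemma 2 and the proof of Theorem 1. For hardness, take an instance of Pure-Circuit and identify its nodes with $\mathbb Z_m$.

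*The matrix.* A vector $z\in\mathbb R^{4m}$ has coordinates $a_v,b_v,c_v,g_v$ for $v\in\mathbb Z_m$. Put $s_v=(a_v+b_v)/2$ and
$$h_v=\begin{cases}-g_u-g_{u'}-s_v&\text{if $v$ is the output of a NOR gate with inputs }u,u',\\ 2g_u+s_v&\text{if $v$ is the first output of a PURIFY gate with input }u,\\ 2g_u-s_v&\text{if $v$ is the second output of such a gate.}\end{cases}$$
Define $B$ by letting the corresponding coordinates of $Bz$ be
$$\hat a_v=2c_{v-1}+g_v,\qquad \hat b_v=2c_{v-1}-g_v,\qquad \hat c_v=3s_v,\qquad \hat g_v=b_v-a_v+\tfrac14h_v .$$
The absolute row sums are $3,3,3$ and $5/2$, so $\|B\|_{\infty\to\infty}=3$.

From $Bz$ we can recover all $c_v$ and $g_v$, then all $s_v$, and finally all $b_v-a_v$. So $B$ is invertible. If $\|Bz\|_\infty\le1$, these steps give $|c_v|\le\frac12$, $|g_v|\le1$, $|s_v|\le\frac13$ and $|b_v-a_v|\le\frac{19}{12}$. Hence $\|B^{-1}\|_{\infty\to\infty}\le2$.

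The same recovery works if all the $h_v$ are multiplied by a number in $[0,1]$. We may therefore drop them when computing the sign of $\det(-B)$. After replacing the coordinates $a_v,b_v$ by $s_v$ and $d_v=(a_v-b_v)/2$ in both the domain and the range, the map becomes
$$\hat s_v=2c_{v-1},\qquad \hat c_v=3s_v,\qquad \hat d_v=g_v,\qquad \hat g_v=-2d_v .$$
This is the direct sum of one positively weighted cycle of length $2m$ and $m$ blocks of order two. The cycle contributes $-6^m$ to the determinant of the negated map, and each block contributes $2$. So $\det(-B)<0$.

Our instance is $M=-B^{-1}$ with $\alpha=[4m]$. It has $\det M<0$, and $\alpha$ has margin $1/3$.

Let $x$ be a sign-reversing vector of margin greater than $11/36$. Put $z=-Mx$, so that $x=Bz$. Scale $x$ so that the minimum of $|z_i|$ over the support of $x$ is $1$. Then $\|x\|_\infty<36/11$, and
$$x_i>0\implies z_i\ge1,\qquad x_i<0\implies z_i\le-1. \tag{1}$$
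Since $\max(|\hat a_v|,|\hat b_v|)=2|c_{v-1}|+|g_v|$, we also have
$$2|c_{v-1}|+|g_v|<\tfrac{36}{11},\qquad |s_v|<\tfrac{12}{11}. \tag{2}$$

*Some $\hat c_v$ is non-zero.* Suppose not. Then $b_v=-a_v$ for all $v$, and (2) gives $|h_v|<72/11<8$. By (1), $\hat a_v$ and $\hat b_v$ cannot be both positive or both negative.

If they are not both zero, then after possibly negating $x$ we have $\hat a_v\ge0\ge\hat b_v$, with at least one inequality strict. This gives $g_v>0$ and $a_v=-b_v\ge1$. But then $\hat g_v\le-2+h_v/4<0$, so $g_v\le-1$ by (1), a contradiction.

Thus $\hat a_v=\hat b_v=0$ for all $v$. Then all $g_v$ vanish, and by (1) so do all $\hat g_v$. This contradicts $x\neq0$.

*The whole cycle is used.* Negating $x$ if necessary, assume that some $\hat c_{v-1}$ is positive. Then $c_{v-1}\ge1$, and (2) gives $|g_v|<14/11<2c_{v-1}$. So $\hat a_v,\hat b_v>0$, whence $a_v,b_v\ge1$ and $\hat c_v>0$. Continuing around the cycle, we find for every $v$ that
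$$|g_v|<\tfrac{14}{11},\qquad 1\le s_v<\tfrac{12}{11},\qquad |b_v-a_v|\le 2s_v-2<\tfrac2{11}.$$
The formula for $\hat g_v$ and (1) now give
$$h_v\ge\tfrac8{11}\implies g_v\ge1,\qquad h_v\le-\tfrac8{11}\implies g_v\le-1. \tag{3}$$

*Decoding.* Give node $v$ the value $1$ if $g_v\ge1$, the value $0$ if $g_v\le-1$, and $\bot$ otherwise.

Consider a NOR gate with output $v$. If both inputs are $0$, then $h_v\ge2-\frac{12}{11}=\frac{10}{11}$. If some input is $1$, then $h_v\le-1+\frac{14}{11}-1=-\frac8{11}$. By (3), the gate is satisfied.

Consider a PURIFY gate with input $u$. If $g_u\ge1$, both outputs have $h_v\ge\frac{10}{11}$, and if $g_u\le-1$, both have $h_v\le-\frac{10}{11}$. In every case, either $g_u\ge0$ and the first output has $h_v\ge1$, or $g_u\le0$ and the second has $h_v\le-1$. By (3), this gate is satisfied too. Hardness now follows from Fact A. ∎

### 2.3 Sign-reversing vectors to negative minors

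In this direction we need a principal submatrix that has both a small inverse and a negative determinant. We obtain it as the support of the minimizer of a potential function. Local optimality will bound the inverse, and global optimality will determine the sign. This is an existence proof, and we do not claim that the minimizer can be found efficiently.

Let $n\ge2$, and let $x^0$ be sign-reversing with entrywise margin $\mu>0$. By Observation 2, assume $x^0\ge0$. Put
$$A=-M,\qquad L=1+\log_2n,\qquad r=1-1/L .$$
Let $X$ be the set of non-zero $x\ge0$ with $(Ax)_i>0$ for all $i\in\operatorname{supp}x$. On $X$ define the scale-invariant function
$$\Phi(x)=\|x\|_r\Big(\sum_{i\in\operatorname{supp}x}(Ax)_i^{-L}\Big)^{1/L},\qquad\text{where }\ \|x\|_r=\Big(\sum_jx_j^r\Big)^{1/r}.$$
The two factors are the usual concave penalty favoring sparse vectors and the usual smoothing of a maximum. Since $n^{1/r-1}=2$ and $n^{1/L}\le2$,
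$$\frac{\|x\|_1}{\min_{i\in\operatorname{supp}x}(Ax)_i}\le\Phi(x)\le\frac{4\|x\|_1}{\min_{i\in\operatorname{supp}x}(Ax)_i}. \tag{4}$$

**Lemma 3.** *The function $\Phi$ attains its minimum on $X$, and the minimum is at most $4/\mu$.*

*Proof.* By (4), $\Phi(x^0)\le4/\mu$. Take a minimizing sequence with $\ell_1$ norm $1$ and $\Phi\le4/\mu$. Pass to a subsequence that has a fixed support $\beta$ and converges to some $x$. By (4), the coordinates in $\beta$ of the images under $A$ stay at least $\mu/4$. Hence $x\in X$. Its support is contained in $\beta$, and discarding terms only decreases the second factor of $\Phi$. So $x$ is a minimizer. ∎

Fix a minimizer $x$, let $\alpha$ be its support, and put $w=A_\alpha x$. We regard $x$ and $w$ as positive vectors in $\mathbb R^\alpha$. Define two probability distributions and two positive vectors on $\alpha$ by
$$\pi_j=\frac{x_j^r}{\sum_lx_l^r},\qquad \sigma_i=\frac{w_i^{-L}}{\sum_lw_l^{-L}},\qquad g_j=\frac{\pi_j}{x_j},\qquad y_i=\frac{\sigma_i}{w_i}.$$
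Note that $g^Tx=y^Tw=1$.

**Lemma 4.** *We have $A_\alpha^Ty=g$, and every $v\in\mathbb R^\alpha$ satisfies*
$$\|v\|_1\le(L+1)\,\Phi(x)\,\|A_\alpha v\|_\infty .$$

*Proof.* Put $\xi_j=v_j/x_j$ and $\zeta_i=(A_\alpha v)_i/w_i$. For $t$ near $0$, the vector $x+tv$ lies in $X$ and has support $\alpha$, and
$$\ln\frac{\Phi(x+tv)}{\Phi(x)}=\frac1r\ln\mathbb E_\pi(1+t\xi)^r+\frac1L\ln\mathbb E_\sigma(1+t\zeta)^{-L}.$$
The first derivative at $0$ vanishes, so $\mathbb E_\pi\xi=\mathbb E_\sigma\zeta$. This says $g^Tv=y^TA_\alpha v$, which proves the first claim.

The second derivative at $0$ is
$$-(1-r)\operatorname{Var}_\pi\xi-(\mathbb E_\pi\xi)^2+(L+1)\operatorname{Var}_\sigma\zeta+(\mathbb E_\sigma\zeta)^2 .$$
It is non-negative, and the squared means cancel. Hence $\operatorname{Var}_\pi\xi\le L(L+1)\operatorname{Var}_\sigma\zeta$. Adding back the squared means gives
$$\mathbb E_\pi\xi^2\le(L+1)^2\,\mathbb E_\sigma\zeta^2 .$$
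Since $r<1$, we have $x_j=\|x\|_r\pi_j^{1/r}\le\|x\|_r\pi_j$. Therefore
$$\|v\|_1\le\|x\|_r\,\mathbb E_\pi|\xi|\le(L+1)\|x\|_r\,\frac{\|A_\alpha v\|_\infty}{\min_iw_i}\le(L+1)\,\Phi(x)\,\|A_\alpha v\|_\infty .\qquad∎$$

In particular, $M_\alpha$ is invertible. To find the sign of its determinant, we use the standard degree count for linear complementarity problems [1, Chapter 6].

**Lemma 5.** $\det M_\alpha<0$.

*Proof.* Write $u\in\mathbb R^\alpha$ as $u^+-u^-$, where $u^+$ and $u^-$ are non-negative with disjoint supports, and put
$$F(u)=u^++A_\alpha u^- .$$
By Lemma 4, $y^TF(u)=y^Tu^++g^Tu^-\ge c\|u\|_1$ for some $c>0$. So $F$ is proper and not surjective, and its degree is zero.

Suppose that $F(u)=w$, and let $x'=u^-$. Then $A_\alpha x'\le w$, with equality on the support of $x'$. If this support is empty, then $u=w$. If it is all of $\alpha$, then $x'=x$ and $u=-x$.

We claim that no other support is possible. Otherwise $x'\in X$, and the second factor of $\Phi(x')$ is strictly smaller than that of $\Phi(x)$, because it contains a proper subset of the same terms. As for the first factor, $\|\cdot\|_r$ is concave on the non-negative orthant and has gradient $\|x\|_r\,g$ at $x$. Using $g^Tx=1$, we get
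$$\|x'\|_r\le\|x\|_r\,g^Tx'=\|x\|_r\,y^TA_\alpha x'\le\|x\|_r\,y^Tw=\|x\|_r .$$
Thus $\Phi(x')<\Phi(x)$, a contradiction.

So $w$ has exactly the two preimages $w$ and $-x$. Near the first, $F$ is the identity. Near the second, $F(u)=M_\alpha u$. Hence $0=1+\operatorname{sgn}\det M_\alpha$. ∎

**Theorem 3.** *Let $n\ge2$. For entrywise errors, $\rho_2\le4\log_2(4n)\,\rho_1$. For row-sum errors, $\rho_2\le4n\log_2(4n)\,\rho_1$.*

*Proof.* Given a vector of entrywise margin $\mu>0$, Lemmas 3–5 produce a set $\alpha$ with $\det M_\alpha<0$ and $\|M_\alpha^{-1}\|_{\infty\to1}\le4(L+1)/\mu$. Since $L+1=\log_2(4n)$, the first claim follows from Lemma 1. The second follows from Observation 1. ∎

### 2.4 The loss is necessary

Theorem 3 is sharp up to a constant factor for entrywise errors, and up to a logarithmic factor for row-sum errors.

**Theorem 4.** *For each $n\ge2$ there is an $n\times n$ matrix with $\rho_1=1/n$ and $\rho_2\ge(1+\ln n)/(2n)$ for entrywise errors. There is also one with $\rho_1=1$ and $\rho_2\ge n$ for row-sum errors.*

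*Proof.* Index the coordinates by $0,\dots,n-1$, and give row $0$ the alternative label $n$. For $1\le i\le n$ and $0\le j<n$, let
$$A_{ij}=\begin{cases}1/(i-j)&\text{if }j<i,\\0&\text{otherwise,}\end{cases}$$
and put $M=-A$. The vector $x=(n,1,\dots,1)$ has $\|x\|_1<2n$, and for $1\le i\le n$,
$$(Ax)_i=\frac ni+\sum_{l=1}^{i-1}\frac1l\ \ge\ \Big(1+\ln\frac ni\Big)+\ln i=1+\ln n .$$
This proves the bound on $\rho_2$.

Now let $\alpha$ be non-empty. If $0\notin\alpha$, then $A_\alpha$ is strictly lower triangular, so $\alpha$ has margin $0$. Otherwise write $\alpha=\{0=i_0<i_1<\dots<i_k\}$ and put $i_{k+1}=n$. Moving row $0$ to the bottom turns $A_\alpha$ into a lower triangular matrix $T$ with diagonal entries $1/(i_{l+1}-i_l)$. So $\operatorname{tr}T^{-1}=n$. Averaging over uniform $s\in\{\pm1\}^{k+1}$ gives
$$\|M_\alpha^{-1}\|_{\infty\to1}=\|T^{-1}\|_{\infty\to1}\ge\mathbb E\,[s^TT^{-1}s]=n .$$
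Thus no minor has margin above $1/n$, and $\alpha=\{0\}$ attains this value.

For row-sum errors take $M=-\mathbf 1\mathbf 1^T$. The vector $\mathbf 1$ has margin $n$. Singletons have margin $1$, and all larger principal submatrices are singular. ∎

## 3 Sign-reversing vectors and unique sink violations

### 3.1 Unique sink violations to sign-reversing vectors

It is classical that subtracting the two basic solutions in (PV3) gives a sign-reversing vector. This vector changes when the matrix is perturbed. We choose a perturbation that is worst possible for the very vector it produces.

**Theorem 5.** *In either error norm, $\rho_3\le\rho_2$.*

*Proof.* Let $(q,\alpha,\beta)$ be a witness for $N=M+E$ for all $E$ in the closed ball $\mathcal B$ of radius $t$. Write $\mathcal C(\alpha,N)^{-1}q=z^\alpha+w^\alpha$, where $z^\alpha$ is supported in $\alpha$ and $w^\alpha$ in its complement. Then $w^\alpha-Nz^\alpha=q$. Do the same for $\beta$, and let
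$$x(E)=z^\alpha-z^\beta,\qquad\text{so that}\qquad Nx(E)=w^\alpha-w^\beta .$$
For $x=x(E)$, the product $x_i(Nx)_i$ is negative on $\alpha\oplus\beta$ by (PV3), and it is zero elsewhere. Thus $x(E)$ is sign-reversing for $M+E$. It depends continuously on $E\in\mathcal B$.

Assign to $E$ the set of all $E'\in\mathcal B$ such that
$$x_i(E'x)_i=t\|x\|_p\,|x_i|\quad\text{for all }i,\qquad\text{where }x=x(E).$$
This set is convex, and it is non-empty by the proof of Lemma 1. The assignment has a closed graph, so by Kakutani's theorem it has a fixed point $E$. For $x=x(E)$ and every $i$,
$$0\ge x_i\big((M+E)x\big)_i=x_i(Mx)_i+t\|x\|_p\,|x_i| .$$
By Lemma 1, $x$ is sign-reversing for $M$ with margin at least $t$. ∎

### 3.2 Sign-reversing vectors to unique sink violations

Here we need not control the sign of a determinant, and a greedy procedure suffices.

**Theorem 6.** *If $M$ has a sign-reversing vector of entrywise margin $\mu>0$, then it has a witness of type (PV3) with entrywise margin at least $\mu/(4n)$. When $M$ and the vector are rational, we can compute this witness from them in polynomial time. Consequently $\rho_2\le4n\rho_3$ for entrywise errors, and $\rho_2\le4n^2\rho_3$ for row-sum errors.*

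*Proof.* Assume that the given vector is non-negative, and put $A=-M$. For non-empty $\alpha$, let
$$\operatorname{val}(\alpha)=\max\Big\{\min_{i\in\alpha}(A_\alpha x)_i\ :\ x\in\mathbb R^\alpha,\ x\ge0,\ \|x\|_1=1\Big\}.$$
Start with $\alpha$ equal to the support of the given vector, so that $\operatorname{val}(\alpha)\ge\mu$. While $|\alpha|>1$ and some $j\in\alpha$ satisfies
$$\operatorname{val}(\alpha\setminus\{j\})\ge(1-1/|\alpha|)\operatorname{val}(\alpha),$$
delete such a $j$. This requires solving $O(n^2)$ linear programs and never decreases $\operatorname{val}(\alpha)/|\alpha|$.

For the final $\alpha$, let $x$ be an optimal vector, and put
$$\nu=\operatorname{val}(\alpha),\qquad \delta=\frac1{2|\alpha|},\qquad \eta=\delta\nu\ge\frac{\mu}{2n}.$$
We claim that
$$\|A_\alpha v\|_\infty\le\eta\implies|v|<x. \tag{5}$$
If this fails for some $v$, we can multiply $v$ by a number in $[-1,1]$ so that $x\pm v\ge0$ and $(x+v)_j=0$ for some $j$. Both vectors satisfy $A_\alpha(x\pm v)\ge(1-\delta)\nu\mathbf 1$. In particular both are non-zero, and so $|\alpha|>1$.

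By the definition of $\nu$, we have $\|x-v\|_1\ge1-\delta$. Hence $\|x+v\|_1=2-\|x-v\|_1\le1+\delta$, and
$$\operatorname{val}(\alpha\setminus\{j\})\ge\frac{1-\delta}{1+\delta}\,\nu\ge(1-1/|\alpha|)\,\nu .$$
This contradicts termination and proves (5). By homogeneity, (5) also gives $\|v\|_1\le\|A_\alpha v\|_\infty/\eta$ for every $v$.

Let $q$ equal $A_\alpha x>0$ on $\alpha$ and $1$ elsewhere. We show that $(q,\alpha,\varnothing)$ is a witness for $M+E$ whenever $\|E\|_{1\to\infty}\le\eta/2$. For every $v$ we have
$$\|E_\alpha v\|_\infty\le\tfrac\eta2\|v\|_1\le\tfrac12\|A_\alpha v\|_\infty .$$
So $A_\alpha-E_\alpha$ is invertible, and hence so is $\mathcal C(\alpha,M+E)$.

Write the restriction of $\mathcal C(\alpha,M+E)^{-1}q$ to $\alpha$ as $x+v$. Then $(A_\alpha-E_\alpha)(x+v)=A_\alpha x$, and so
$$\|A_\alpha v\|_\infty=\|E_\alpha(x+v)\|_\infty\le\tfrac\eta2+\tfrac12\|A_\alpha v\|_\infty .$$
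Thus $\|A_\alpha v\|_\infty\le\eta$, and $x+v>0$ by (5). The vector $\mathcal C(\varnothing,M+E)^{-1}q=q$ is positive as well, so (PV3) holds. The margin is therefore at least $\eta/2\ge\mu/(4n)$. The row-sum bound follows from Observation 1. ∎

## 4 Margins and the distance to the P-matrices

Every margin is a lower bound on the distance from $M$ to the set of P-matrices. One might hope to explain the results above by showing that each $\rho_k$ approximates this distance within a polynomial factor. This is false.

**Theorem 7.** *For each $n=4m$ with $m\geq1$, there is an $n\times n$ matrix $M$ of row-sum norm below $4000$ with the following properties.*

1. *No matrix within row-sum distance $10^{-8}$ of $M$ is a P-matrix.*
2. *In either error norm, $\rho_1$, $\rho_2$ and $\rho_3$ are at most $2^{-n/4}$.*

*Proof.* Divide the coordinates into $2m$ layers of two, and write $x^{(l)}\in\mathbb R^2$ for the part of $x$ in layer $l\in\mathbb Z_{2m}$. Let $M=I-W$, where
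$$(Wx)^{(l+1)}=\lambda_l\begin{pmatrix}1&-1\\1&-1\end{pmatrix}x^{(l)},\qquad \lambda_l=\begin{cases}1/4&\text{if }0\le l<m,\\1999&\text{if }m\le l<2m.\end{cases}$$
The displayed $2\times2$ matrix squares to zero, so $W^2=0$. Also $\|W\|_{\infty\to\infty}=3998$.

For the first property we use the Cayley transform, as in [16]. Since $W^2=0$, the matrix $R=(I+M)^{-1}$ equals $(2I+W)/4$ and has row-sum norm $1000$. Let $N=M+E$ with $\|E\|_{\infty\to\infty}\le10^{-8}$. By the Neumann series, $I+N$ is invertible and
$$\|(I+N)^{-1}-R\|_{\infty\to\infty}\le2\cdot1000^2\cdot10^{-8}=0.02 .$$
So each entry of $C=2(I+N)^{-1}-I$ is within $0.04$ of the corresponding entry of $2R-I=W/2$.

Along the cycle through the first coordinates of the layers, $m$ entries of $C$ are at least $0.085$, and the other $m$ are at least $999$. Their geometric mean exceeds $9$, and hence exceeds $3+2\sqrt2$. By Fact C there is $y\ne0$ with $|Cy|\ge|y|$. For $x=(I+N)^{-1}y$ this reads $|x-Nx|\ge|x+Nx|$, which means that $x_i(Nx)_i\le0$ for all $i$. So $N$ is not a P-matrix.

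For the second property, let $x$ be sign-reversing for $M$. On the support of $x$, the inequality $x_i^2\le x_i(Wx)_i$ gives
$$|x_i|\le|(Wx)_i|\qquad\text{and}\qquad|(Mx)_i|\le|(Wx)_i| .$$
If one layer of $x$ vanished, the next would vanish too. Hence every layer is non-zero. For $0\le l<m$ we have
$$\|x^{(l+1)}\|_\infty\le\|(Wx)^{(l+1)}\|_\infty\le\tfrac12\|x^{(l)}\|_\infty .$$
A non-zero coordinate $i$ in layer $m$ therefore satisfies $|(Mx)_i|\le2^{-m}\|x\|_\infty$. By Lemma 1, $\rho_2\le2^{-m}$ in both norms. Theorems 1 and 5 give the same bound for $\rho_1$ and $\rho_3$. ∎
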